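# On error bounds and the implicit function theorem for everywhere differentiable maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an everywhere differentiable map from an open subset of $\mathbb R^n$ to $\mathbb R^k$, $k<n$, is a topological submersion if it is metrically regular or, equivalently, if its derivatives have locally bounded right inverses. In particular its level sets are locally flat topological manifolds. The derivative need not be continuous, the map need not be locally Lipschitz, and no splitting of the variables is prescribed. The same conclusion holds for a real function on an open set where it has sublinear first-order expansions and satisfies the lower Dini condition for error bounds of Ng–Zheng and Wu–Ye. Examples show that surjectivity of the derivatives alone is not enough, and that the level sets need be neither graphs nor Lipschitz manifolds.

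**Key words.** error bound – lower Dini derivative – metric regularity – implicit function theorem – topological submersion

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuous, let $d_S$ be the distance to $S:=\{f\le0\}$, and let
$$f^-(x;h):=\liminf_{t\to0^+}\frac{f(x+th)-f(x)}t .$$
Fix $\mu>0$ and $0<\epsilon\le+\infty$, and consider the condition
$$\text{for each }x\in f^{-1}(0,\epsilon)\text{ there is a unit vector }h_x\text{ with }f^-(x;h_x)\le-\mu^{-1}. \tag{1}$$
Extending a result of Ng and Zheng [23], Wu and Ye [28, Theorem 4] showed that (1) gives the *error bound* $d_S(x)\le\mu f(x)_+$ on $\{f<\epsilon\}$, even for lower semicontinuous functions on Banach spaces. Their theorem applies at every level in $[0,\epsilon)$, and Azé and Corvellec [1] characterized such families of error bounds by the strong slope. For a map $F$ from an open set $U\subset\mathbb R^n$ to $\mathbb R^k$, the corresponding property is *metric regularity*: for each $x_0\in U$ there is $\mu>0$ such that
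$$d_{F^{-1}(y)}(x)\le\mu|F(x)-y|\quad\text{for all }(x,y)\text{ near }(x_0,F(x_0)). \tag{2}$$

Pointwise tests such as (1) recover the metric half of the implicit function theorem without continuity of derivatives. The other half is geometric. We call $F$ a *topological submersion* if each $x_0\in U$ has a neighborhood which is the image of an open subset of $\mathbb R^{n-k}\times\mathbb R^k$ under a homeomorphism $\Phi$ with $F(\Phi(z,y))=y$. Do the tests for error bounds give this half too?

For $k=n$, an everywhere differentiable map with invertible derivatives is a local homeomorphism. This goes back to Černavskii; see Saint Raymond [26]. It yields an implicit function when one *fixed* $k\times k$ minor of $F'$ never vanishes (see also Hurwicz and Richter [17]). Clarke's theorem [4, Section 7.1] likewise uses one splitting of the variables for all nearby derivatives. Without a fixed splitting the situation is different. Elekes [10] showed that a level set of a differentiable function of two variables can branch although the gradient vanishes nowhere. Reifenberg's disc theorem [25] needs no splitting, but it requires flatness below a scale common to all points, which differentiability does not supply.

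Our purpose is to show that error bounds close this gap. We prove that every differentiable, metrically regular map from $U\subset\mathbb R^n$ to $\mathbb R^k$, $k<n$, is a topological submersion (Theorem 3). We also prove that (1) makes $f$ a topological submersion on $f^{-1}(0,\epsilon)$ if $n\ge2$ and $f$ has a sublinear first-order expansion at each point there (Theorem 4). Both results follow from Theorem 2.

In Section 2 we realize the error bound by a continuous retraction. Section 3 converts homotopies of controlled size into charts. It rests on deep results of geometric topology, including the Poincaré conjecture when $n-k=3$. In Section 4 a category argument joins the two.

Norms are Euclidean, $B(x,\rho)$ is an open ball, $B_\rho:=B(0,\rho)$ and $d_\emptyset:=+\infty$. Manifolds are topological, separable and metrizable, and have no boundary unless we say otherwise.

## 2. Continuous error bounds for nonconvex functions

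Continuous descent maps are usually built from descent that is uniform on a neighborhood, as in the theory of the weak slope [5]. The continuous right inverses of Ekeland and Séré [9] and of Hamamdjiev and Zlateva [14] also use a relation between the derivatives at neighboring points. We need a version with a hypothesis at single points.

We say that $f$ has *$\mu$-descent at $x$* if there is $h\in\mathbb R^n$ with $|h|\le\mu$ such that
$$f(y+th)\le f(y)-t+o(|y-x|+t)\quad\text{as }y\to x,\ t\to0^+. \tag{3}$$
When $f$ is differentiable at $x$, this is the inequality in (1). It does not force $h$ to be a descent direction at any other point.

The induction in the next lemma is suggested by the proof of the non-characteristic deformation lemma of sheaf theory [20, Proposition 2.7.2].

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and have $\mu$-descent at each point of an open set $V$. Let $u\le w$ be $c$-Lipschitz functions on $\mathbb R^n$ such that $c\mu<1$, $w-u$ is bounded and $\{u\le f<w\}\subset V$. Put $O:=V\cap\{f<w\}$.*

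*If $P$ is a finite simplicial complex, $P_0$ is a subcomplex and $g:P\to O$ is continuous with $g(P_0)\subset\{f<u\}$, then $g$ is homotopic in $O$, relative to $P_0$, to a map into $\{f<u\}$.*

*Proof.* We use induction on $\dim P$, for all $V,u,w,c$ at once, starting from $P=\emptyset$. Call a function $v$ *reachable* if $g$ is homotopic in $O$, relative to $P_0$, to a map into $\{f<v\}$. Suppose that $u$ is not reachable, and fix $c'$ with $c<c'<\mu^{-1}$.

Consider the unreachable $c'$-Lipschitz functions between $u$ and $w$. The supremum of a chain of these is unreachable, because a compact subset of $\{f<\sup_i v_i\}$ lies in some $\{f<v_i\}$. By Zorn's lemma there is a maximal one, $v$. Clearly $v\ne w$.

Put $a:=(c'-c)/2$. Ekeland's principle [8], applied to $v-w$, gives a point $x$ with $v(x)<w(x)$ at which $v-w+a|\cdot-x|$ is minimal. Hence
$$v(y)\ge v(x)-(c'-a)|y-x|\quad\forall y\in\mathbb R^n.$$
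For $0<\eta\le w(x)-v(x)$ let
$$v_\eta:=\max\{v,\ v(x)+\eta-c'|\cdot-x|\}.$$
This function is $c'$-Lipschitz, satisfies $v\le v_\eta\le\min\{w,v+\eta\}$, and equals $v$ outside $B(x,\eta/a)$. By maximality it is reachable, say by a map $g_\eta$. Since $v$ is not reachable, some point of $B(x,\eta/a)$ satisfies $v\le f<v+\eta$. Letting $\eta\to0$ gives $f(x)=v(x)$. Thus $u(x)\le f(x)<w(x)$, and so $x\in O$.

Put $\varphi:=f-v$ and $\sigma:=1-c'\mu$. Choose $\kappa>0$ with $(c'+\kappa)\mu<1$, and $\theta>0$ with $2\theta<\min\{\sigma,\kappa\}$. By (3) there is $\rho>0$ such that $B(x,(1+\mu)\rho)\subset O$ and
$$\varphi(y+th)\le\varphi(y)-\sigma t+\theta\rho\quad\forall y\in B(x,\rho),\ t\in[0,\rho]. \tag{4}$$
Fix $\eta$ as above with $\eta\le\min\{\theta\rho,a\rho/2\}$.

The compact set $E:=\{\varphi\circ g_\eta\ge0\}$ misses $P_0$ and is mapped by $g_\eta$ into $B(x,\rho/2)$. After subdividing $P$, the same is true of the union $P_1$ of the closed simplices that meet $E$. Let $P_2$ be the union of the closed simplices that miss $E$, and let $Q:=P_1\cap P_2$. Every simplex of $Q$ is a proper face of a simplex meeting $E$, so $\dim Q<\dim P$.

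We apply the induction hypothesis to $g_\eta|_Q$, with empty subcomplex and with
$$V':=B(x,\rho),\qquad w':=v-\kappa(|\cdot-x|-\rho/2)_+,\qquad u':=\min\{w',v-\theta\rho\}.$$
This is allowed because $0\le w'-u'\le\theta\rho$ and $\{u'<w'\}\subset V'$. It deforms $g_\eta|_Q$, within $V'\cap\{\varphi<0\}$, to a map into $\{\varphi<-\theta\rho\}$.

By the homotopy extension property, this deformation extends over $P_1$ within $V'\cap\{\varphi<\eta\}$. It also extends over $P_2$, relative to $P_0$, within $O\cap\{\varphi<0\}$. Let $g':P\to O$ be the resulting map.

Choose a continuous $\chi:P\to[0,1]$ which is $0$ on $P_2$ and is $1$ on $P_1\cap\{\varphi\circ g'\ge-\theta\rho\}$. The homotopy $g'+s\rho\chi h$, $s\in[0,1]$, stays in $O$ and is stationary on $P_2$. Consider its final map. Where $\chi=1$, inequality (4) gives $\varphi<\eta-\sigma\rho+\theta\rho<0$. On the rest of $P_1$ we have $\varphi\circ g'<-\theta\rho$, and (4) again gives $\varphi<0$. Hence $v$ is reachable, a contradiction. □

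We now select, continuously, a step that halves the residual. Iterating such steps is the device behind [28, Theorem 1].

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, $W\subset\mathbb R^n$ open, $0<\epsilon\le+\infty$ and $\lambda>1$. Suppose that $f$ has $\mu$-descent at each point of $W\cap f^{-1}(0,\epsilon)$. Put*
$$D:=\{x: f(x)<\epsilon,\ \lambda\mu f(x)_+<d_{\mathbb R^n\setminus W}(x)\}.$$
*Then there is a continuous map $r:D\to S\cap W$ such that $|r(x)-x|\le\lambda\mu f(x)_+$ for all $x\in D$.*

*Proof.* Choose $0<c<\mu^{-1}$ and $0<\delta<1/2$ with $(1+5\delta)/(c(1-\delta))\le\lambda\mu$. For $z$ in the open set $\Omega:=D\cap\{f>0\}$ put
$$\gamma_z:=\delta\min\{f(z),\epsilon-f(z)\},\qquad b_z:=\tfrac12f(z)-\gamma_z,$$
$$w_z:=f(z)+\gamma_z-c|\cdot-z|,\qquad u_z:=\min\{w_z,b_z\},\qquad V_z:=f^{-1}(0,\epsilon)\cap\{w_z>b_z\}.$$
The set $\{w_z>b_z\}$ is the ball about $z$ of radius $(f(z)/2+2\gamma_z)/c$, so $V_z\subset W$.

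Take a locally finite triangulation of $\Omega$ so fine that
$$c|x-z|<\gamma_z/2,\qquad|f(x)-f(z)|<\gamma_z/2 \tag{5}$$
whenever $x$ lies in a simplex with vertex $z$. For a simplex $\tau$ let $u_\tau:=\max u_z$, $w_\tau:=\max w_z$ and $V_\tau:=\bigcup V_z$, where $z$ runs over the vertices of $\tau$.

If $u_\tau(y)\le f(y)<w_\tau(y)$, then $0<b_z\le f(y)<w_z(y)<\epsilon$ for some vertex $z$, and so $y\in V_\tau$. Thus Lemma 1 applies to
$$O_\tau:=V_\tau\cap\{f<w_\tau\},\qquad O'_\tau:=V_\tau\cap\{f<u_\tau\}.$$
Both sets increase with $\tau$, and $\tau\subset O_\tau$ by (5).

By induction over the skeleta we construct a homotopy on $\Omega$ which starts at the inclusion, maps $\tau\times[0,1]$ into $O_\tau$, and maps $\tau\times\{1\}$ into $O'_\tau$. At the step for $\tau$ it is already defined on the disc $(\tau\times\{0\})\cup(\partial\tau\times[0,1])$, whose boundary goes into $O'_\tau$. Lemma 1 for this disc gives the extension over $\tau\times[0,1]$.

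Let $T$ be the final map. If $x\in\tau$, then (5) gives $f(Tx)<\max_z b_z<f(x)/2$. Moreover $Tx\in V_z$ for some vertex $z$, whence
$$|Tx-x|\le\frac{(1+5\delta)f(z)}{2c}\le\frac{\lambda\mu}2f(x).$$
Extend $T$ by the identity on $D\cap S$. The two estimates show that $T$ is continuous on $D$ and maps $D$ into itself. They also give
$$|T^{j+1}x-T^jx|\le2^{-j-1}\lambda\mu f(x)_+ .$$
Hence $T^j$ converges locally uniformly, and its limit $r$ has the required properties. □

## 3. Charts for almost flat manifolds

We first collect three known results. Parts (i) and (iii) are combined in a similar way by Chapman and Ferry [2], and by Lytchak and Nagano [21] in their study of spaces with curvature bounded above.

**Proposition 1.** *Let $m\ge1$.*

(i) *For each metric space $\Sigma$ homeomorphic to $S^m$ and each $\eta>0$ there is $\delta>0$ with the following property. Let $\Sigma'$ be a closed $m$-manifold and let $q:\Sigma'\to\Sigma$, $G:\Sigma\to\Sigma'$ be continuous. Suppose that $qG$ and $Gq$ are homotopic to the identities, and that the tracks of the first homotopy and the $q$-images of the tracks of the second have diameter less than $\delta$. Then $q$ is uniformly $\eta$-close to a homeomorphism.*

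(ii) *Let $C$ be a compact subset of an open set $V\subset\mathbb R^m$ and let $\eta>0$. There is $\delta>0$ such that every embedding $V\to\mathbb R^m$ that moves points less than $\delta$ agrees on $C$ with a homeomorphism of $\mathbb R^m$ that moves points less than $\eta$.*

(iii) *Let $q$ map a compact metric space continuously onto a closed ball in $\mathbb R^k$, with fibers homeomorphic to $S^m$. Suppose that for each $y'$, each $\eta>0$ and all $y$ near $y'$, some homeomorphism $q^{-1}(y)\to q^{-1}(y')$ moves points less than $\eta$. Then $q$ is a locally trivial bundle.*

Part (i) is the $\alpha$-approximation theorem for spheres. See [2] for $m\ge5$, [12] for $m=4$, [19] together with Perelman's theorem [22] for $m=3$, and [18] for $m=2$. It is elementary for $m=1$. Part (ii) is a standard form of the deformation theorem of Edwards and Kirby [7, Theorem 5.1]. Part (iii) is the theorem of Dyer and Hamstrom [6], which applies because the homeomorphism group of $S^m$ is locally contractible [7].

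Let $N$ be an $m$-manifold and $V\subset\mathbb R^m$ an open set. A continuous map $p:N\to\mathbb R^m$ is a *$\delta$-equivalence over $V$* if preimages of compact subsets of $V$ are compact, and there are a continuous $g:V\to N$ and a homotopy $H_t:p^{-1}(V)\to N$ from the inclusion to $gp$ such that
$$|pg(z)-z|<\delta,\qquad|pH_t(y)-p(y)|<\delta\qquad\text{for all }z,y,t.$$

**Lemma 2.** *Let $p$ be a $\delta$-equivalence over an open ball $V$.*

(i) *Any $y,y'\in p^{-1}(V)$ are joined by a path whose $p$-image stays within $\delta$ of the segment $[p(y),p(y')]$.*

(ii) *If $e:V\to N$ is an embedding with $|pe-\mathrm{id}|<\delta$ and $\overline B(p(y),3\delta)\subset V$, then $y\in e(V)$.*

*Proof.* For (i), use the tracks of $y$ and $y'$ under $H$, and the image of the segment under $g$.

For (ii), let $z:=p(y)$. By (i), $e(z)$ is joined to $y$ by a path lying over $B(z,2\delta)$. This path misses $e(\partial B(z,3\delta))$, which by invariance of domain is the frontier of the open set $e(B(z,3\delta))$. So $y$ belongs to that open set. □

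The next lemma is the local form of Proposition 1(i). We claim no novelty for it, but include its derivation in order to cover every dimension.

**Lemma 3.** *For each $m\ge1$ and $\eta>0$ there is $\delta>0$ such that, if $N$ is an $m$-manifold and $p:N\to\mathbb R^m$ is a $\delta$-equivalence over $B_5$, then there is an embedding $e:B_1\to N$ with $|pe-\mathrm{id}|<\eta$.*

*Proof. Case $m\ge5$.* Restrict $p$ to $p^{-1}(B_5)$ and compose it with a radial homeomorphism $B_5\to\mathbb R^m$ fixing $B_4$. This gives a proper map. The handle lemma of Chapman and Ferry [2], for a handle of index zero, states the following. Given $\eta'>0$, if $\delta$ is small enough, there are an $\eta'$-equivalence $q:\mathbb R^m\to\mathbb R^m$ equal to the identity outside a ball and a homeomorphism $\iota:p^{-1}(B_2)\to q^{-1}(B_2)$ with $q\iota=p$.

Extend $q$ to $S^m$ and approximate it by a homeomorphism $q'$, using Proposition 1(i). Then $e:=\iota^{-1}q'^{-1}$ has the required property, even on $B_{7/4}$.

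*Case $m=4$.* Let $\eta'$ be small and $\delta\le\eta'$. For small $\delta$, the preceding case applied to $p\times\mathrm{id}$ gives an embedding $\tilde e$ of the ball $B_{7/4}\subset\mathbb R^5$ into $N\times\mathbb R$ with $|(p\times\mathrm{id})\tilde e-\mathrm{id}|<\eta'$. Its image contains $p^{-1}(B_{8/5})\times[-\frac1{10},\frac1{10}]$ by Lemma 2(ii). Put
$$Y:=\{(z,t)\in B_{3/2}\times[-2\eta',2\eta']:\ \tilde e(z,t)\in N\times[0,\infty)\}.$$
This is a five-dimensional cobordism, proper over $B_{3/2}\subset\mathbb R^4$, between $Y_0:=B_{3/2}\times\{2\eta'\}$ and $Y_1:=Y\cap\tilde e^{-1}(N\times\{0\})$.

Over $B_{5/4}$ it deforms into either end, keeping that end fixed, with tracks of size $O(\eta')$ in the variable $z$. To reach $Y_0$, increase $t$ to $2\eta'$ and compose with the retraction $(y,s)\mapsto(y,s_+)$ of $N\times\mathbb R$. To reach $Y_1$, decrease $s$ to $0$ in $N\times\mathbb R$ and compose with $(z,t)\mapsto(z,\min\{t,2\eta'\})$.

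Since $Y_0$ projects homeomorphically to the base, $Y$ is a $(\delta',1)$-connected $(\delta',h)$-cobordism over $B_{5/4}$, with $\delta'=O(\eta')$. Quinn's thin $h$-cobordism theorem ([24, Section 2.1], [13, Section 7.2]) states that, for small $\delta'$, such a cobordism has a product structure over $B_1$ whose tracks have diameter less than $\eta/2$ in the base. Following these tracks from $Y_0$ to $Y_1$ and applying $\tilde e$ defines $e$.

*Case $m\le3$.* Triangulate $N$. We claim that for $1\le s\le4$ and small $\delta$ there is a piecewise linear $m$-cell $\Delta\subset N$ with
$$p^{-1}(B_{s-2\delta})\subset\operatorname{int}\Delta,\qquad\Delta\subset p^{-1}(B_{s+2\delta}). \tag{6}$$
Let $N_s:=\{y:s-\delta<|p(y)|<s+\delta\}$. It suffices to find a cell $\Delta\subset p^{-1}(B_{s+2\delta})$ with $\partial\Delta\subset N_s$ and $0\in p(\Delta)$, because Lemma 2(i) then gives the first inclusion. For $m=1$, take an arc in $g([-s,s])$ from $g(-s)$ to $g(s)$.

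For $m=2,3$, the map $g$ sends $\partial B_s$ into $N_s$, and $pg|_{\partial B_s}$ has degree one about $0$. Hence $N_s$ contains an embedded $(m-1)$-sphere on which $p$ has nonzero degree. For $m=2$, put the loop in general position and split it at its double points. For $m=3$, apply the sphere theorem [16, Theorem 4.3] to the subgroup of classes of degree zero in $\pi_2$. Here $N_s$ is orientable, since its inclusion in $N$ is null-homotopic.

The embedded sphere is null-homotopic in $p^{-1}(B_{s+2\delta})$, by means of $H$ and $g$. It therefore bounds a cell $\Delta$ there. This is [11, Theorem 1.7] for $m=2$, and follows from [15, Proposition 3.10] and [22] for $m=3$. The nonzero degree gives $0\in p(\Delta)$, which proves the claim.

Let $\Delta_1,\Delta_2$ satisfy (6) for $s=2-4\delta$ and $s=4$ respectively. Put $\Sigma':=\Delta_2/\partial\Delta_2$, a sphere with base point $*$. By the Schoenflies theorem, $\Sigma'\setminus\operatorname{int}\Delta_1$ is a cell with bicollared boundary. So there is a homotopy $c_t$ of $\Sigma'$, starting at the identity, such that $c_1$ collapses this cell to $*$. We take it supported in a neighborhood of the cell that misses $p^{-1}(\overline B_{2-7\delta})$. Then $c_1$ defines a map $c:N\to\Sigma'$ equal to $*$ outside $\Delta_1$.

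Let $\omega:\mathbb R^m\to S^m$ collapse the complement of $B_2$ to a point. The map $\omega p$ induces $q:\Sigma'\to S^m$, and the equation $G\omega=cg$ defines $G:S^m\to\Sigma'$. For small $\delta$, the map $qc$ is uniformly close to $\omega p$. Hence $qG$ is close to the identity, and is homotopic to it along short geodesics. The homotopies $cH_t$ and $c_t$ join $Gq$ to the identity of $\Sigma'$, and their tracks have small $q$-images.

By Proposition 1(i), $q$ is close to a homeomorphism $q'$. We take $e:=q'^{-1}\omega$ on $B_1$. □

We next glue these charts over infinitely many scales. The gluing step is the one used for compact manifolds by Cheeger and Kister [3]. What matters here is that the constant does not depend on the closed set $C$.

**Proposition 2.** *For each $m\ge1$ there is $\delta_m>0$ with the following property. Let $C\subset\mathbb R^m$ be closed with $0\in C$, let $N$ be an $m$-manifold, and let $a>0$. Suppose that $p:N\to\mathbb R^m\setminus C$ is a $\delta_md_C(z)$-equivalence over $B(z,d_C(z)/2)$ for each $z\in B_{2a}\setminus C$. Then there is an embedding $\psi:B_a\setminus C\to N$ whose image contains $p^{-1}(B_{a/2})$ and which satisfies*
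$$|p\psi(z)-z|\le d_C(z)/20\quad\forall z\in B_a\setminus C.$$

*Proof.* In this proof a quantity is *small* if it has a bound that depends only on $m$ and $\delta_m$ and tends to $0$ with $\delta_m$.

Among the maximal closed dyadic cubes $Q$ with $100\operatorname{diam}Q\le\operatorname{dist}(Q,C)$, keep those that meet $B_a$. They cover $B_a\setminus C$, have centers in $B_{2a}$, and satisfy $\operatorname{dist}(Q,C)<201\operatorname{diam}Q$. Write $tQ$ for the open concentric cube $t$ times as large as $Q$.

If $5Q$ meets $5Q'$, their sides differ by a factor of at most two. We can therefore color the cubes with colors $1,\dots,J$, where $J$ depends only on $m$, so that $5Q\cap5Q'=\emptyset$ for distinct cubes of the same color.

By Lemma 3, rescaled, there is an embedding $e_Q$ into $N$ of the ball of radius $10\operatorname{diam}Q$ about the center of $Q$, with $|pe_Q-\mathrm{id}|/\operatorname{diam}Q$ small. Its image contains $p^{-1}(4Q)$ by Lemma 2(ii).

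Let $t_j:=3-j/J$, and let $U_j$ be the union of the cubes $t_jQ$ with $Q$ of color at most $j$. Starting from $U_0=\emptyset$, we construct embeddings $\psi_j:U_j\to N$ with $|p\psi_j-\mathrm{id}|/d_C$ small.

Given $\psi_j$, put $t:=(t_j+t_{j+1})/2$, and let $U'$ be the union of the cubes $tQ$ with $Q$ of color at most $j$. Let $Q$ have color $j+1$. Then $e_Q^{-1}\psi_j$ embeds $U_j\cap3Q$ in $\mathbb R^m$ and moves points by a small multiple of $\operatorname{diam}Q$. Up to translation and dilation, the pair
$$\bigl(U_j\cap3Q,\ \overline{U'\cap tQ}\bigr)$$
belongs to a finite list depending only on $m$. By Proposition 1(ii), $e_Q^{-1}\psi_j$ agrees on $U'\cap tQ$ with a homeomorphism $T_Q$ of $\mathbb R^m$ that moves points by a small multiple of $\operatorname{diam}Q$.

Define $\psi'$ to be $\psi_j$ on $U'$, and $e_QT_Q$ on $tQ$ for each $Q$ of color $j+1$. This map is well defined and continuous, and $|p\psi'-\mathrm{id}|/d_C$ is small.

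Suppose that $z,z'\in U_{j+1}$ and $\psi'(z)=\psi'(z')$. Then $|z-z'|/d_C(z)$ is small. If one of the points lies in $t_{j+1}Q$ with $Q$ of color $j+1$, both lie in $tQ$. Otherwise both lie in $U'$. In either case $z=z'$. By invariance of domain, $\psi_{j+1}:=\psi'|_{U_{j+1}}$ is an embedding.

Choose $\delta_m\le1/10$ so small that all $J$ steps can be made and $|p\psi_J-\mathrm{id}|\le d_C/20$. Let $\psi$ be the restriction of $\psi_J$ to $B_a\setminus C$. If $z=p(y)\in B_{a/2}$, then Lemma 2(ii), applied on $B(z,d_C(z)/2)$ with $\delta=d_C(z)/10$, shows that $y$ is in the image of $\psi$. □

## 4. Level sets of maps with error bounds

The following notion lets us treat differentiable maps and nonsmooth real functions together. A map $F:U\to\mathbb R^k$ is *$\mu$-regular at $x$* if there are a Lipschitz, positively homogeneous map $A:\mathbb R^n\to\mathbb R^k$ and a linear map $R:\mathbb R^k\to\mathbb R^n$ with $\|R\|\le\mu$ such that
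$$F(x+v)=F(x)+A(v)+o(|v|), \tag{7}$$
$$\langle A(v+Rw)-A(v),w\rangle\ge|w|^2\quad\forall v\in\mathbb R^n,\ w\in\mathbb R^k. \tag{8}$$
No relation is assumed between the pairs $(A,R)$ at different points. If $F$ is differentiable at $x$ and $R$ is a right inverse of $A=F'(x)$, then (8) holds with equality.

**Lemma 4.** *Let $F$ be $\mu$-regular at each point of $U$, and let $W$ be an open ball with $\overline W\subset U$. On the set $\{x\in W:2\mu|F(x)|<d_{\mathbb R^n\setminus W}(x)\}$ there is a continuous map $r$ into $W\cap F^{-1}(0)$ with $|r(x)-x|\le2\mu|F(x)|$.*

*Proof.* By (7), $F$ is continuous. Extend $f:=|F|$ continuously from $\overline W$ to $\mathbb R^n$. Let $x\in W$ with $F(x)\ne0$, and put $b:=F(x)/|F(x)|$ and $h:=-Rb$. Then
$$f(x+v)=f(x)+\langle b,A(v)\rangle+o(|v|).$$
Taking $w=-tb$ in (8) gives $\langle b,A(v+th)-A(v)\rangle\le-t$. Thus (3) holds, and Theorem 1 applies with $\lambda=2$ and $\epsilon=+\infty$. □

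In the proof of our main theorem, the expansions (7) are made uniform only on a portion of the set of bad points. Lemma 4 supplies the control that is needed away from that set.

**Theorem 2.** *Let $U\subset\mathbb R^n$ be open, $1\le k<n$ and $\mu>0$. If $F:U\to\mathbb R^k$ is $\mu$-regular at every point of $U$, then $F$ is a topological submersion.*

*Proof.* Put $m:=n-k$. In Steps 1–3 we prove that $M:=F^{-1}(0)$ is an $m$-manifold. Let $K$ be the set of points of $M$ having no neighborhood in $M$ homeomorphic to an open subset of $\mathbb R^m$. It is closed in $U$. Suppose that $K\ne\emptyset$.

*Step 1: a portion of $K$ with a common expansion.* For each positive integer $L$ put $\Lambda:=1+\mu L$ and choose $\theta_L>0$ with
$$8\mu\Lambda^2\theta_L<\min\{\delta_m,1/2\}. \tag{9}$$
Consider the pairs $(A,R)$ satisfying (8), with $\|R\|\le\mu$ and $A$ positively homogeneous and $L$-Lipschitz. Choose countably many of them whose first components are dense, for uniform convergence on the unit sphere, among all the first components.

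For each $L$, each chosen pair and each positive integer $j$, the set
$$\{x\in K: B(x,1/j)\subset U,\ |F(x+v)-A(v)|\le\theta_L|v|\text{ for }|v|<1/j\}$$
is closed in $K$. These sets cover $K$ by (7). By Baire's theorem, one of them has nonempty interior in $K$.

After a translation we thus have $0\in K$, an integer $L$, a pair $(A,R)$ and a ball $\overline B_\rho\subset U$ such that, with $\theta:=\theta_L$,
$$|F(y)-A(y-x)|\le\theta|y-x|\quad\forall x\in K\cap B_\rho,\ y\in B_\rho. \tag{10}$$
Decreasing $\rho$, we may assume that a map $r$ given by Lemma 4 is defined on $B_\rho$.

By (8), $R$ is injective. Identify the orthogonal complement of its range with $\mathbb R^m$, and let $\pi:\mathbb R^n\to\mathbb R^m$ be the orthogonal projection. For $z\in\mathbb R^m$, the continuous strongly monotone map $w\mapsto A(z+Rw)$ has exactly one zero. So there is exactly one point $\gamma(z)$ with $\pi\gamma(z)=z$ and $A(\gamma(z))=0$. From (8) we get
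$$|v-\gamma(\pi v)|\le\mu|A(v)|\quad\forall v\in\mathbb R^n. \tag{11}$$
Taking $v=\gamma(z)+z'-z$ shows that $\gamma$ is $\Lambda$-Lipschitz. Also $\gamma(0)=0$.

Put $\Gamma_x(z):=x+\gamma(z-\pi x)$. For $x\in K\cap B_\rho$ and $y\in M\cap B_\rho$, inequalities (10) and (11) give the first estimate below, and the second follows since $\mu\theta\le1/2$:
$$|y-\Gamma_x(\pi y)|\le\mu\theta|y-x|,\qquad|y-x|\le2\Lambda|\pi y-\pi x|. \tag{12}$$

Let $a:=\rho/(20\Lambda)$, let $Z$ be the ball $B_{4a}$ of $\mathbb R^m$, and put
$$M':=M\cap B_\rho\cap\pi^{-1}(Z),\qquad K':=K\cap M',\qquad N:=M'\setminus K'.$$
By (12) with $x=0$ we have $M'\subset B_{2\rho/5}$, so $\pi:M'\to Z$ is proper. Hence $C:=\pi(K')\cup(\mathbb R^m\setminus Z)$ is closed. By (12), no point of $K'$ has the same projection as another point of $M'$. Therefore $p:=\pi|_N$ is a proper map into $\mathbb R^m\setminus C$. By the definition of $K$, the space $N$ is an $m$-manifold.

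*Step 2: $p$ satisfies the hypothesis of Proposition 2.* Let $z_0\in B_{2a}\setminus C$, $d:=d_C(z_0)$ and $V:=B(z_0,d/2)$. Since $d\le|z_0|<2a$, there is $x\in K'$ with $|z_0-\pi x|=d$. By (12), $|x|\le4\Lambda|z_0|$.

For $z\in V$ and $y\in p^{-1}(V)$ define
$$g(z):=r(\Gamma_x(z)),\qquad y_t:=(1-t)y+t\Gamma_x(\pi y),\qquad H_t(y):=r(y_t).$$
The points $\Gamma_x(z)$ and $y_t$ lie within $4\Lambda d$ of $x$, and hence in $B_{4\rho/5}$. Their projections are $z$ and $\pi y$. Using (10), (12) and $A(\Gamma_x(\cdot)-x)=0$, we find
$$|F(\Gamma_x(z))|\le4\theta\Lambda d,\qquad|F(y_t)|\le L|y_t-\Gamma_x(\pi y)|+\theta|y_t-x|\le4\theta\Lambda^2d.$$
By (9), $r$ moves these points less than $\min\{\delta_m,1/2\}\,d$. Their images therefore lie in $M\cap B_\rho$ and project into $B(z_0,d)$, so they belong to $N$. Finally, $H_0$ is the inclusion and $H_1=gp$. Thus $p$ is a $\delta_md$-equivalence over $V$.

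*Step 3: a chart at the origin.* Let $\psi:B_a\setminus C\to N$ be given by Proposition 2. Extend it to $B_a$ by setting $\psi(\pi x):=x$ for $x\in K'$ with $\pi x\in B_a$. The extension is injective. For such $x$ and all $z\in B_a$, (12) gives
$$|\psi(z)-x|\le2\Lambda|\pi\psi(z)-\pi x|\le4\Lambda|z-\pi x|,$$
so the extension is continuous.

Its image contains $M'\cap\pi^{-1}(B_{a/2})$, an open neighborhood of $0$ in $M$. Since $|\pi\psi(z)-z|\le|z|/20$, the preimage of this neighborhood lies in the compact ball $\overline B_{2a/3}$, on which $\psi$ is an embedding. Hence $0\notin K$, a contradiction.

We have shown that the zero set of any map which is everywhere $\mu$-regular, for any $\mu$, is an $m$-manifold.

*Step 4: the product structure.* Let $x_0\in U$. Subtracting a constant, assume that $F(x_0)=0$. Choose an open set $O\subset U$ containing $x_0$ such that $O\cap M$ is homeomorphic to $\mathbb R^m$. Choose an open ball $W\ni x_0$ with $\overline W\subset O$, and a smooth $\chi:\mathbb R^n\to[0,1]$ which has compact support in $W$ and equals $1$ near $x_0$.

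If $y\in\mathbb R^k$ and $\mu|y|\sup|\nabla\chi|\le1/2$, then $F_y:=F-\chi y$ is $2\mu$-regular at every point, with $2R$ in place of $R$. By Steps 1–3, $M_y:=O\cap F_y^{-1}(0)$ is an $m$-manifold. It coincides with $M_0$ outside $\operatorname{supp}\chi$.

Fix a metric on the one-point compactification $O\cup\{\infty\}$, and put $\Sigma_y:=M_y\cup\{\infty\}$. Then $\Sigma_0$ is a sphere. Each $\Sigma_y$ agrees with it near $\infty$, and so is a closed $m$-manifold.

Let $r_y$ be the map given by Lemma 4 for $F_y$ and $W$. On $M_y$ we have $F_{y'}=\chi\cdot(y-y')$. So for $y$ near $y'$ we can define $q:\Sigma_y\to\Sigma_{y'}$ to be $r_{y'}$ in $W$ and the identity outside $\operatorname{supp}\chi$. Define $G:\Sigma_{y'}\to\Sigma_y$ from $r_y$ in the same way. The formula
$$r_y\bigl((1-t)x+tq(x)\bigr),$$
extended by the identity outside $\operatorname{supp}\chi$, gives a homotopy from the identity to $Gq$. There is a similar one for $qG$. Since $F$ is uniformly continuous on $\overline W$, these maps and homotopies are defined for $y$ near $y'$, and their displacements tend uniformly to $0$ as $y\to y'$.

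Proposition 1(i), applied with $y'=0$, gives $b>0$ such that $\Sigma_y$ is a sphere for $|y|\le b$. Applying it again at each such $y'$, we see that the projection of the compact space
$$E:=\{(x,y):|y|\le b,\ x\in\Sigma_y\}$$
onto $\overline B_b$ satisfies the hypothesis of Proposition 1(iii). It is therefore a locally trivial bundle with fiber $S^m$.

Near $(x_0,0)$ we have $\chi=1$, so there $E$ is the graph of $F$. The local homeomorphism $x\mapsto(x,F(x))$ carries $F$ to the bundle projection. A local trivialization and a chart of $S^m$ now give the required map $\Phi$. □

For differentiable maps we obtain the implicit function theorem announced in the introduction.

**Theorem 3.** *Let $U\subset\mathbb R^n$ be open, $1\le k<n$, and let $F:U\to\mathbb R^k$ be differentiable at every point. The following are equivalent:*

(i) *$F$ is metrically regular in the sense of* (2).

(ii) *Each point of $U$ has a neighborhood on which the derivatives $F'(x)$ have right inverses of uniformly bounded norm.*

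*If they hold, then $F$ is a topological submersion. In particular, every nonempty level set of $F$ is a locally flat topological submanifold of dimension $n-k$.*

*Proof.* Assume (i), and let $x$ be near $x_0$ and $w\in\mathbb R^k$. For small $t>0$, (2) gives $x_t$ with $F(x_t)=F(x)+tw$ and $|x_t-x|\le\mu t|w|$. Any cluster point $v$ of $(x_t-x)/t$ as $t\to0^+$ satisfies $F'(x)v=w$ and $|v|\le\mu|w|$. So the Moore–Penrose inverse of $F'(x)$ is a right inverse of norm at most $\mu$, and (ii) holds.

Assume (ii). Near each point, $F$ is $\mu$-regular for some $\mu$. Lemma 4, applied to $F-y$, gives (i), and Theorem 2 gives the last assertion. □

We return to condition (1). Say that $f$ has a *sublinear expansion* at $x$ if $f^-(x;\cdot)$ is finite and sublinear and
$$f(x+v)=f(x)+f^-(x;v)+o(|v|).$$
This holds for every finite convex function of a differentiable map, for instance for the maximum of finitely many differentiable functions. Wu and Ye [28, Theorem 8] showed that (1) characterizes error bounds for convex functions. For the present class we have the following.

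**Theorem 4.** *Let $n\ge2$, $\mu>0$ and $0<\epsilon\le+\infty$. Let $f:\mathbb R^n\to\mathbb R$ be continuous, with a sublinear expansion at each point of $f^{-1}(0,\epsilon)$. Write $S_s:=\{f\le s\}$. The following are equivalent:*

(i) *Condition* (1) *holds.*

(ii) *$d_{S_s}(x)\le\mu(f(x)-s)_+$ whenever $0\le s<\epsilon$ and $f(x)<\epsilon$.*

(iii) *For each $\lambda>1$ and $0\le s<\epsilon$ there is a continuous map $r:\{f<\epsilon\}\to S_s$ with $|r(x)-x|\le\lambda\mu(f(x)-s)_+$.*

*If they hold, then $f$ is a topological submersion on $f^{-1}(0,\epsilon)$, and for $0<s<\epsilon$ the set $S_s$ is a topological $n$-manifold with boundary $f^{-1}(s)$. If moreover $S$ is bounded, then $f:f^{-1}(0,\epsilon)\to(0,\epsilon)$ is a trivial bundle whose fiber is a closed, possibly empty, $(n-1)$-manifold.*

*Proof.* Assume (i), let $x\in f^{-1}(0,\epsilon)$ and put $A:=f^-(x;\cdot)$. Sublinearity gives
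$$A(v+t\mu h_x)\le A(v)-t\quad\forall v\in\mathbb R^n,\ t\ge0.$$
Hence (3) holds with $h=\mu h_x$, and (8) holds with $Rw:=-\mu wh_x$. Theorem 1, applied to $f-s$ with $W=\mathbb R^n$, gives (iii). Letting $\lambda\to1$ in (iii) gives (ii).

Assume (ii), and let $0<s<f(x)<\epsilon$. There is $x_s\in S_s$ with $0<|x_s-x|\le\mu(f(x)-s)$. By the expansion at $x$, any cluster point $h_x$ of $(x_s-x)/|x_s-x|$ as $s\to f(x)$ satisfies $f^-(x;h_x)\le-\mu^{-1}$. This proves (i).

Under (i) we have seen that $f$ is $\mu$-regular on $f^{-1}(0,\epsilon)$, so Theorem 2 applies. Its charts carry $S_s$ locally to a half-space. If $S$ is bounded, then (ii) with $s=0$ shows that $f$ is proper over $(0,\epsilon)$. A proper topological submersion of manifolds is a locally trivial bundle [27, Section 6], and a bundle over an interval is trivial. □

*Remark 1.* Let $\beta>0$. The topological conclusions of Theorem 4 remain true if the inequality in (1) is replaced by $f^-(x;h_x)\le-\mu^{-1}f(x)^{1-\beta}$, the condition for error bounds with exponents in [28, Theorem 6]. It suffices to apply Theorem 4 to $(f_+)^\beta$.

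We end with three examples in the plane. The first two concern the hypotheses, and the third explains why the conclusion is topological.

*Example 1.* In Theorem 3, surjectivity of all the derivatives is not enough. The branching is of the kind found in [10]. Let
$$f(x_1,x_2):=x_2\,\frac{x_2^2-x_1^4}{x_2^2+x_1^4},\qquad f(0,0):=0.$$
Since $|f-x_2|\le x_1^2$, the function is differentiable everywhere and $\nabla f(0)=(0,1)$. Away from the origin we have $x_1\partial_1f+2x_2\partial_2f=2f$, and $\partial_2f=\pm1$ wherever $f=0$. So $\nabla f$ never vanishes. Nevertheless the zero set consists of the three curves $x_2=0$ and $x_2=\pm x_1^2$.

*Example 2.* The function $f(x_1,x_2):=|x_1|-|x_2|+1$ is Lipschitz and metrically regular, and satisfies (1) with $\mu=1$ and $\epsilon=+\infty$. It has an expansion (7) at every point, but $f^{-1}(1)$ is a cross. Thus differentiability in Theorem 3 and sublinearity in Theorem 4 cannot be omitted.

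*Example 3.* Let $\Theta$ rotate each circle $|x|=t$ through an angle $\vartheta(t)$, where $\vartheta$ is smooth, is a half turn for $t\le1/2$, and is $0$ for $t\ge1$. For $j\ge1$ put $a_j:=(2^{-j},0)$ and $\rho_j:=4^{-j-1}$. Define
$$\Psi(x):=a_j+\rho_j\Theta\bigl((x-a_j)/\rho_j\bigr)\quad\text{on }B(a_j,\rho_j),$$
and $\Psi(x):=x$ elsewhere. Then $\Psi(x)=x+O(|x|^2)$, so $\Psi$ is differentiable everywhere, and $\Psi'$ and its inverse are bounded.

The second coordinate $f$ of $\Psi$ therefore satisfies the hypotheses of Theorem 3. Its zero set contains $a_j$ and meets every line through $a_j$ again within $B(a_j,\rho_j)$. So near the origin the zero set is not a graph in any linear coordinates.

Finally, the function $x_2-x_1^2\sin(x_1^{-2})$, defined as $x_2$ when $x_1=0$, also satisfies the hypotheses of Theorem 3. Its zero set has infinite length in every neighborhood of the origin. Hence the chart $\Phi$ cannot in general be chosen Lipschitz.
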